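# Necessary and Sufficient Conditions for Safe Stabilization of Planar Single-Input Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a smooth planar single-input control-affine system has a continuous feedback that satisfies a given control barrier function (CBF) inequality and stabilizes the origin from the whole interior of the safe set. No compatible control Lyapunov function (CLF) is assumed. A feedback without undesired equilibria assigns a sign to each nonzero open-loop equilibrium, namely the direction in which it pushes the state. A safe stabilizer exists if and only if the interior of the safe set is simply connected and, for some such assignment of index one, the system is asymptotically controllable by safe inputs that respect the signs. The safe set may be unbounded or the whole plane. For a compact connected safe set and a local CLF, controllability is needed from only one boundary point. For a compact safe set, a local CLF and a nonvanishing input field, we also settle the periodic and dynamic cases, with the barrier decay rate left free. Such a controller exists exactly when the safe set is a disc whose interior states can be steered safely toward the origin. Examples show that safety can force an equilibrium or a periodic orbit, and that the static criterion fails in dimension three.

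## I. Introduction

Safe stabilizing controllers are usually obtained by imposing a CLF inequality and a CBF inequality together [1]. When the two conflict, the closed loop can acquire undesired equilibria [2].

*Compatibility of a Pair, Existence of a Feedback:* Wang and Krstić [3] ask for structural conditions under which safe stabilizing feedback exists. For one input they characterize the pointwise compatibility of a given CLF and CBF and construct explicit controllers. Other formulas and constructions for compatible pairs appear in [4]–[6]. A failed compatibility test is inconclusive, however. The CLF may have been badly chosen, or safe stabilization may be impossible. We separate these two cases for planar systems.

*Scalar Structure on the Equilibrium Set:* At a state where some input stops the system, every available velocity is a multiple of the input field. A feedback that avoids an equilibrium there must choose one of two directions. By continuity, it makes the same choice along each connected set of such states. The CLF dictates the choice near the origin, and the CBF dictates it on the boundary. We show that, in the plane, fixing these signs reduces feedback stabilization to open-loop steering.

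*Contributions:*

(i) Theorem 2 characterizes continuous static safe stabilizability of smooth planar single-input systems. It needs no compactness, analyticity, rank condition or CLF. It includes unconstrained global stabilization as a special case.

(ii) For a compact connected safe set and a local CLF, Theorem 3 reduces the criterion to a sign test and steering from one boundary point. If an arc of linearly controllable equilibria joins the origin to the boundary, the sign test alone decides the problem (Corollary 1).

(iii) For a compact safe set, a local CLF and a nonvanishing input field, Theorem 4 characterizes safe stabilizability by periodic and by dynamic feedback, with a free barrier decay rate. The signs then play no role, and one controller state suffices.

The feedbacks are built by patching and are not closed-form expressions.

*Comparison with Prior Work:* Mestres and Cortés [7] derive compatible pairs from controllers that are assumed to exist. They also show that a CLF and a CBF need not yield a strictly compatible pair. Topological necessary conditions are given in [8], [9] for stabilization and in [10], [11] for safety. Controllability alone gives discontinuous feedback [12], [13]; see [14] for a constrained version. Planar regions of attraction are studied for particular safety filters in [15]. The role of unavoidable equilibria has a precedent in reach control on simplices [16].

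The closest planar results are local. For analytic systems with $g(0)\ne0$, Kawski [17] proved that small-time local controllability implies continuous stabilizability, and Dayawansa, Martin and Knowles [18] found a necessary and sufficient condition; see also [19]. We know of no earlier global or constrained characterization. Time dependence was used to remove obstructions for scalar systems in [20], [21]. Our flow tubes are in the spirit of [13], and our use of the index is a variant of the classical Poincaré–Bendixson count of tangencies. The main new step is Lemma 2, which combines them to turn open-loop steering into a smooth trapping disc.

*Organization:* Section II fixes the setting, Section III states the results, and Section IV gives examples. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

*Notation:* $B_r$ is the open ball of radius $r$ about the origin. A *disc* is a compact planar region bounded by a smooth Jordan curve. Simply connected sets are understood to be connected.

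Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\tag{1}$$
with $f,g$ smooth and $f(0)=0$. Let $h$ be smooth with $h(0)>0$, and put $\mathcal C:=\{h\ge0\}$ and $\Omega:=\{h>0\}$. Fix a continuous, strictly increasing $\alpha_h$ with $\alpha_h(0)=0$. Write $a_1:=-L_fh-\alpha_h(h)$, $b_1:=-L_gh$, and
$$U(x):=\{u:\ a_1(x)+b_1(x)u<0\}.\tag{2}$$

**Definition 1 (CBF).** The function $h$ is a CBF if $U(x)\neq\emptyset$ for all $x\in\mathcal C$.

We assume this throughout. Then $\nabla h\ne0$ on $\{h=0\}$, so $\Omega=\operatorname{Int}\mathcal C$. Also $0\in U(0)$. The choice $h\equiv1$ removes the constraint.

**Definition 2 (Local CLF).** A local CLF is a smooth positive definite function $V$ near the origin with the following small control property. For every $\varepsilon>0$, each sufficiently small $x\ne0$ admits $|u|<\varepsilon$ with $L_fV(x)+L_gV(x)u<0$.

We write $b_0:=L_gV$ and let $\phi$ be Sontag's feedback for $V$ [22]. Near the origin, $\phi$ is continuous with $\phi(0)=0$. For small $x\neq0$ it is smooth, gives $\dot V<0$, and lies in $U(x)$.

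**Definition 3 (Safe stabilizer).** Let $S$ be $\Omega$ or $\mathcal C$. A *feedback on $S$* is a continuous $k:S\to\mathbb R$ with $k(0)=0$ and $k(x)\in U(x)$. It is a *safe stabilizer on $S$* if the origin is asymptotically stable and every closed-loop solution starting in $S$ stays in $S$ and converges to it. It is *adapted to $V$* if $\dot V<0$ in a punctured neighborhood of the origin.

Define the equilibrium set
$$E:=\{x\in S\setminus\{0\}:\ f(x)+g(x)u=0\text{ for some }u\}.$$
A common zero of $f$ and $g$ cannot be moved, so we assume that there is none in $S\setminus\{0\}$. Then the equilibrium input $u_e(x)$ is unique and continuous on $E$. A feedback is *equilibrium-free* if $k\ne u_e$ everywhere on $E$.

**Definition 4 (Sign pattern).** A sign pattern is a function $\sigma=\operatorname{sign}(k-u_e):E\to\{\pm1\}$, where $k$ is an equilibrium-free feedback. For $x\ne0$ let
$$U_\sigma(x):=\begin{cases}\{u\in U(x):\ \sigma(x)(u-u_e(x))>0\},&x\in E,\\ U(x),&x\notin E.\end{cases}\tag{3}$$
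For $n=2$, the *index* of $\sigma$ is the winding number of $f+gk$ along a small circle about the origin.

The set $U_\sigma(x)$ consists of those $u\in U(x)$ for which $f(x)+g(x)v\ne0$ for all $v$ in the closed interval between $k(x)$ and $u$. Hence $U_\sigma$ has an open graph, and its values are nonempty intervals. By convexity, the index does not depend on the choice of $k$.

**Definition 5 ($\sigma$-controllability).** A *$\sigma$-trajectory* is a solution of (1) in $S\setminus\{0\}$, on a compact time interval, whose input is piecewise continuous with all one-sided limits in $U_\sigma(x(t))$. The system is *$\sigma$-controllable* on $\Omega$ if:

(a) every $x\in\Omega\setminus\{0\}$ can be steered arbitrarily close to the origin by $\sigma$-trajectories;

(b) for every $\varepsilon>0$ there is $\delta>0$ such that, when $|x|\le\delta$, these trajectories can be chosen with $|x(t)|<\varepsilon$ and $|u(t)|<\varepsilon$.

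We use the following classical facts.

- **(F1)** An asymptotically stable equilibrium of a continuous vector field has a smooth strict Lyapunov function that is proper on its region of attraction [23]. In the plane its index is one [24].
- **(F2)** A forward orbit of a smooth planar field that stays in a compact set without zeros has a periodic orbit as its limit set. Every periodic orbit encloses a zero if the field is defined throughout its interior. The tangent of a counterclockwise piecewise smooth Jordan curve turns by $2\pi$, corners included [25].
- **(F3)** For a field with isolated zeros that points strictly inward on a compact planar region with smooth boundary, the indices sum to the Euler characteristic [26].

*Problem Statement:* Given $f$, $g$ and $h$, find conditions that are necessary and sufficient for a safe stabilizer to exist. When they fail, decide whether periodic or dynamic feedback can succeed.

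## III. Main Results

### A. A Sign Test on the Equilibrium Set

Every safe stabilizer is equilibrium-free. On a compact safe set, the possible sign patterns can be read from the Lie derivatives, in any dimension.

**Theorem 1.** *Let $\mathcal C$ be compact and let $V$ be a local CLF. A function $\sigma:E\to\{\pm1\}$ is the sign pattern of an equilibrium-free feedback on $\mathcal C$ adapted to $V$ if and only if it is continuous and*
$$\begin{aligned}\sigma b_0&<0&&\text{near the origin},\\ \sigma b_1&<0&&\text{on }\partial\mathcal C,\\ \sigma u_e&<0&&\text{wherever }|u_e|\text{ exceeds some constant}.\end{aligned}\tag{4}$$
*The feedback can be chosen smooth off the origin and equal to $\phi$ near it.*

*Proof.* On $E$ we have
$$\dot V=b_0(u-u_e),\qquad a_1+b_1u=b_1(u-u_e)-\alpha_h(h).\tag{5}$$
Necessity follows from (5) and the boundedness of a feedback on $\mathcal C$.

Conversely, assume (4). Near the origin, $\phi$ has the required sign by (5). At $x\in E\cap\Omega$, all inputs close to $u_e(x)$ lie in $U(x)$, so one of them has the required sign. At $x\in E\cap\partial\mathcal C$, every input in $U(x)$ has that sign. In both cases the same constant input works near $x$.

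If $x\notin E\cup\{0\}$, then $|u_e|\to\infty$ along any sequence in $E$ tending to $x$. By the last line of (4), any constant in $U(x)$ therefore works near $x$. The requirements are convex in $u$, so a partition of unity gives the feedback. ∎

The last line of (4) is vacuous if $g\neq0$ on $\mathcal C$. If, in addition, $E$ consists of finitely many arcs, the test only compares signs at their ends.

### B. Static Safe Stabilization in the Plane

The next theorem is the main result.

**Theorem 2.** *Let $n=2$. A safe stabilizer on $\Omega$ exists if and only if $\Omega$ is simply connected and the system is $\sigma$-controllable for some sign pattern $\sigma$ of index one. In that case there is a safe stabilizer with sign pattern $\sigma$ that is smooth on $\Omega\setminus\{0\}$.*

*Proof.* See Appendix A.

**Remark 1.** The proof uses only that $\Omega$ is open, that $U$ has an open graph with nonempty intervals as values, and that $0\in U(0)$. It thus covers strict input bounds and finitely many jointly feasible CBF inequalities. Its construction near the origin uses only Definition 5(b). Hence continuous local stabilizability with $k(0)=0$ is equivalent to (b) for some sign pattern of index one near the origin. This includes the case $g(0)=0$.

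On a compact safe set, much less controllability has to be checked.

**Theorem 3.** *Let $n=2$, let $\mathcal C$ be compact and connected, and let $V$ be a local CLF. A safe stabilizer on $\mathcal C$ adapted to $V$ exists if and only if there is a continuous $\sigma$ satisfying (4) such that one point of $\partial\mathcal C$ can be steered arbitrarily close to the origin by $\sigma$-trajectories. The stabilizer can be chosen smooth off the origin and equal to $\phi$ near it.*

**Corollary 1.** *In the setting of Theorem 3, suppose that a smooth compact arc in $E\cup\{0\}$ joins the origin to $\partial\mathcal C$, and that the linearization of (1) is controllable at each of its equilibria. Then a safe stabilizer on $\mathcal C$ adapted to $V$ exists if and only if some continuous $\sigma$ satisfies (4).*

*Proof.* See Appendix B for both statements.

The arc hypothesis holds for every strict-feedback system
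$$\dot x_1=f_1(x_1)+g_1(x_1)x_2,\qquad \dot x_2=f_2(x)+g_2(x)u$$
with $g_1,g_2$ nowhere zero. For these systems, undesired equilibria are the only obstruction on a compact connected safe set.

**Remark 2.** By (F1), every safe stabilizer is adapted to some local CLF, so Theorem 3 covers all safe stabilizers as $V$ varies. Moreover, a safe stabilizer on a compact $\mathcal C$ extends to a neighborhood of $\mathcal C$ and has a strict Lyapunov function $W$ there. The pair $(W,h)$ is compatible on $\mathcal C\setminus\{0\}$ in the sense of [3], with the original $\alpha_h$. Theorem 3 therefore tells us when an incompatible CLF can be replaced by a compatible one.

### C. Safe Stabilization When the Static Conditions Fail

We now allow periodic controllers $u=k(t,x)$ and dynamic controllers
$$u=k(z,x),\qquad \dot z=w(z,x),\qquad z\in\mathbb R^q.$$
We call such a controller *regular* if $w$ is smooth, $k$ is smooth for $x\ne0$, $k=\phi(x)$ on a fixed neighborhood of $x=0$, and $\dot h>0$ on $\partial\mathcal C$.

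**Theorem 4.** *Let $n=2$, let $\mathcal C$ be compact, let $g\ne0$ on $\mathcal C$, and let $V$ be a local CLF. The following are equivalent.*

*(i) $\mathcal C$ is a disc, and every point of $\Omega$ can be steered within $\Omega$ arbitrarily close to the origin by piecewise continuous inputs.*

*(ii) A regular periodic controller makes the origin asymptotically stable and attracts all of $\mathcal C$, from every initial time.*

*(iii) A regular dynamic controller with $q=1$ makes $(0,0)$ asymptotically stable and attracts all of $\mathcal C\times\mathbb R$.*

*(iv) The analogue of (iii) holds for some $q$.*

*Proof.* See Appendix C.

**Remark 3.** The inputs in (i) need not satisfy (2). The controllers constructed for (ii) and (iii) are periodic in their first argument. By compactness, they satisfy $\dot h>-ch$ on $\mathcal C$ for a sufficiently large $c$. They need not satisfy (2) with the original $\alpha_h$.

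## IV. Examples

*Example 1 (An unbounded safe set).* The example of [3] is
$$\dot x_1=x_1+\sin x_1+x_2,\qquad \dot x_2=x_1^3+(1+x_1^2)u,$$
with $h=x_2+8(x_1-0.5)^2+1.1$ and $\alpha_h(s)=s$. The pair used there is incompatible, and the stability guarantee is local. We show that a safe stabilizer exists on all of $\Omega$.

Put $e=\dot x_1$ and use $\nu=\dot e$ as the input. Then $h=e+p(x_1)$, where
$$p(s)=8(s-0.5)^2+1.1-s-\sin s.$$
We have $p''\ge15$, $p(0.6)>0.015$ and $-0.23<p'(0.6)<0$. Thus $p$ has a positive minimum, attained at a positive argument. Take $\sigma=-\operatorname{sign}x_1$ on $E=\{e=0,\ x_1\neq 0\}$. Patching $\nu=-x_1-e$ near the origin with admissible constants shows that $\sigma$ is a sign pattern of index one satisfying Definition 5(b).

It remains to check (a). Large positive $\nu$ is always admissible, and so is slow motion near $E$.

- If $e<0$, raise $e$ quickly, to just below zero when $x_1>0$ and to just above zero otherwise.
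- If $e>0$, hold $h$ constant. Then $e\to0$, and $x_1$ tends to a point to the right of the minimizer of $p$. Push $e$ slowly below zero there.
- If $e=0$, push $e$ slowly in the direction $\sigma$.

In each case, hold $e$ at the resulting small value until $x_1=0$. Theorem 2 applies.

*Example 2 (Safety forces an equilibrium).* Let
$$\dot x_1=-x_1(x_1+x_2-2)^2,\qquad\dot x_2=u,\qquad h=9-|x|^2.$$
The function $h$ is a CBF. The feedback $u=-\dot x_1-(x_1+x_2)$ shows that $V=x_1^2+(x_1+x_2)^2$ is a global CLF. However, the chord $x_1+x_2=2$ of $\mathcal C$ lies in $E$, and $b_1=2x_2$ has opposite signs at its ends. Every feedback on $\mathcal C$ therefore has an equilibrium on this chord.

Every state in $\Omega$ can still be steered safely, because $|x_1|$ never increases. Bring $x_2$ monotonically to $0$ and wait until $|x_1|\le2.5$. Then move $x_2$ to $-1$, wait until $x_1$ is small, and return $x_2$ to $0$. Theorem 4 gives a first-order dynamic safe stabilizer.

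*Example 3 (Safety forces a periodic orbit).* Let $(r,\theta)$ be polar coordinates. Choose a smooth $\omega(r)$ equal to $0$ for $r\le1/3$ and to $2\pi$ for $r\ge2/3$. Consider
$$\dot x_1=-r\cos(\theta-\omega(r)),\qquad\dot x_2=u,\qquad h=1-r^2,\qquad\alpha_h(s)=2s.$$
The feedback $k_0=-r\sin(\theta-\omega(r))$ is equilibrium-free and adapted to $V=r^2$. Every state in $\Omega$ can be steered within $\Omega$: move quickly upward into the ring $r>2/3$, drift in that ring until $x_1$ is small, and descend quickly. Thus the sign test is passed, and Theorem 4(i) holds.

Nevertheless, there is no safe stabilizer on $\mathcal C$. The set $E$ consists of two spirals ending on $\partial\mathcal C$, so all equilibrium-free feedbacks have the sign pattern of $k_0$. Take one that is smooth off the origin. Its field is never opposite to that of $k_0$. Hence its angle from the inward radial direction has a continuous branch $\beta$ with $|\beta+\omega|<\pi$.

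An orbit running from $r=1$ to its first point on $r=1/3$ would start with $|\beta+2\pi|<\pi/2$ and end with $|\beta|\le\pi/2$. In the conformal coordinates $(\log r,\theta)$ it lifts to a simple arc crossing a strip. The direction of a secant has a continuous lift on the triangle of ordered parameter pairs. Secants from the initial point and secants to the final point all lie in the same closed half-plane. So the initial and final values of $\beta$ lie in the same interval $[-\pi/2,\pi/2]+2\pi j$, a contradiction.

By (F2), the closed loop has a periodic orbit. Theorem 3 and Remark 2 exclude continuous stabilizers as well. The sign restriction on the trajectories in Theorem 3 is therefore essential.

*Example 4 (Dimension three).* Use cylindrical coordinates $(r,\theta,x_3)$, take $h\equiv1$, and set $s=(r-2)^2+x_3^2$. Let $\chi(s)$ be smooth, equal to $1$ for $s\le1$ and to $0$ for $s\ge2$. Let $\psi(s)\ge0$ be smooth, zero only at $s=1$, and equal to $1$ for $s\ge2$. Consider
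$$\dot\theta=1,\qquad\dot r=\chi\,(r-2)-(1-\chi)r,\qquad\dot x_3=(2\chi-1)x_3+\psi u.$$
This system is smooth on $\mathbb R^3$, and $E$ is the punctured $x_3$-axis. The feedback $u=0$ is equilibrium-free and locally stabilizing, so its sign pattern has the index of a sink.

The system is $\sigma$-controllable. On the axis and near the origin, use $u=0$. In the solid torus $\{s\le1\}$, leave the core circle with a small input and then use $u=0$, for which $\dot s=2s$. Outside the torus, move quickly away from $x_3=0$ until $|x_3|\ge2$. Hold $x_3$ there until $r$ is small, and then use $u=0$.

On $\{s=1\}$, however, $\dot s=2$ for every input. The solid torus is thus backward invariant under every feedback. A strict Lyapunov function could not attain a maximum on it, so by (F1) no global stabilizer exists. Theorem 2 does not extend to $n=3$.

## V. Conclusion

For planar single-input systems, safe stabilizability can be characterized without searching for a compatible CLF. The ingredients are simple connectivity, a choice of signs of index one on the equilibrium set, and open-loop steering that respects those signs. On compact safe sets with a local CLF and a nonvanishing input field, one controller state removes the sign restrictions. In higher dimensions the sign test remains necessary, but further obstructions appear.

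## Appendix A: Proof of Theorem 2

*1) Necessity:* A safe stabilizer is equilibrium-free. Its own solutions show that the system is $\sigma$-controllable for its sign pattern, and the index is one by (F1). Let $W$ be a smooth strict Lyapunov function, proper on $\Omega$. The flow of $-\nabla W$ carries each compact subset of $\Omega$ into a small ball about the origin. Hence $\Omega$ is simply connected.

*2) From Trajectories to Vector Fields:* Let $M\subset\mathbb R^2$ be open. A *class* over $M$ is an open set $\mathcal V\subset M\times\mathbb R$ whose fibers are nonempty intervals and on which $f(x)+g(x)u\ne0$. The graph of $U_\sigma$ is a class. We define $\mathcal V$-trajectories as in Definition 5.

A *selection* is a field $f+gk$ with $k$ smooth and graph in $\mathcal V$. Selections exist by a partition of unity. A *blend* is a convex combination with smooth state-dependent coefficients. Blends of selections are selections.

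Every $\mathcal V$-trajectory can be approximated by a concatenation of orbit segments of selections. To see this, replace its input by a close piecewise constant one. Each constant value is then admissible near its segment, and can be blended there into any given selection.

For an open target $T\subset M$, let $R(F)$ be the open set of points whose forward $F$-orbit meets $T$.

**Lemma 1.** *Let $F,G$ be selections and let $Z\subset R(F)$ be finite.*

*(a) There is a smooth $\rho\ge0$ with compact support in $M$ such that $\rho>0$ on $Z$ and $L_F\rho>0$ on $\{\rho>0\}\setminus T$.*

*(b) If the forward $G$-orbit of $x$ meets $R(F)$, then $Z\cup\{x\}\subset R(H)$ for some blend $H$ of $F$ and $G$.*

*(c) If a concatenation of orbit segments of selections leads from $x$ to $T$, then $x\in R(H)$ for some blend $H$ of these selections.*

*Proof.* (a) For $y\in Z\cap T$, take a bump function supported in $T$ and positive at $y$. For $y\in Z\setminus T$, take an embedded orbit segment from $y$ to $T$, of duration $\tau$. It has a flow box with coordinates $(t,\xi)$, in which $F=\partial_t$ and $y=(0,0)$. Use the function $c(t)d(\xi)$, where $d$ is a narrow bump with $d(0)>0$. Choose $c\ge0$ to vanish for $t\le-\eta$, to satisfy $c'>0$ on $(-\eta,\tau]$, and to return to zero in the part of the box inside $T$. Here $\eta>0$ is small. Sum these functions over $y\in Z$.

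(b) Add to $Z$ a point of $R(F)$ on the forward $G$-orbit of $x$, and take $\rho$ from (a). For $c>0$, the derivative $L_F\rho$ has a positive lower bound on the compact set $\{\rho\ge c\}\setminus T$. Hence an $F$-orbit starting in $\{\rho\ge c\}$ meets $T$ without leaving that set. If $\rho(x)>0$, take $H=F$.

Otherwise, by Sard's theorem choose $c\in(0,\min_Z\rho)$ that is a regular value of $\rho$ along the $G$-orbit of $x$. At the first point $p$ of this orbit with $\rho=c$, we have $L_G\rho>0$. Put
$$H=\chi(\rho)F+(1-\chi(\rho))G,$$
where the cutoff $\chi$ is $0$ on $(-\infty,c]$ and $1$ on $[c+\eta,\infty)$, and $c+\eta<\min_Z\rho$. Then $Z\subset\{\rho\ge c+\eta\}\subset R(H)$.

The $H$-orbit of $x$ follows $G$ up to $p$. If $p\in T$, we are done. If not, both $L_F\rho$ and $L_G\rho$ are positive near $p$. There $\rho$ increases along $H$ at a rate bounded below, and $|H|$ is bounded, uniformly in $\eta$. For small $\eta$ the orbit therefore reaches $\{\rho\ge c+\eta\}$.

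(c) Apply (b) repeatedly, starting from the last segment. ∎

*3) Trapping Discs:*

**Lemma 2.** *Let $\Omega'\ni0$ be open and simply connected. Let $\mathcal V$ be a class over $\Omega'\setminus\{0\}$ whose selections have index one at the origin. Let $K\subset\Omega'$ be a disc with $0\in\operatorname{Int}K$. Suppose that every point of $\partial K$ can be steered into $\operatorname{Int}K$ by a $\mathcal V$-trajectory. Then there are a disc $D\subset\Omega'$ with $K\subset\operatorname{Int}D$ and a selection pointing strictly inward on $\partial D$.*

*Proof.* Take $T=\operatorname{Int}K\setminus\{0\}$. By Lemma 1(c) and compactness, there are selections $F_1,\dots,F_N$ such that the sets $R(F_i)$ cover $\partial K$.

At each $x\in\partial K$, the convex hull of the vectors $F_i(x)$ omits zero. So there are two independent linear forms that are positive on all the $F_i$ near $x$. Take a small parallelogram centered at $x$ whose sides are parallel to their kernels. Its sides are transverse to *every* blend of the $F_i$.

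Cover $\partial K$ by the interiors of finitely many such parallelograms $P_l\subset\bigcup_iR(F_i)$. Perturb them so that sides of different parallelograms cross transversally, with no triple crossings. Let $Z$ be the set of all their vertices. By Lemma 1(b), one blend $F$ of the $F_i$ satisfies $Z\subset R(F)$.

Take $\rho$ from Lemma 1(a). Choose $c\in(0,\min_Z\rho)$ that is a regular value of $\rho$ and of its restriction to each side, and that is not attained at a crossing of two sides. Set
$$Q:=K\cup\bigcup_lP_l\cup\{\rho\ge c\}.$$
Both $K$ and $Z$ lie in $\operatorname{Int}Q$. Near each boundary point, $Q$ is therefore either a smooth half-plane or the union of two transverse smooth half-planes. In particular, *every corner of $Q$ has interior angle greater than $\pi$*.

Let $\Gamma$ be the outer boundary of the component of $Q$ containing $K$, oriented counterclockwise. It is a piecewise smooth Jordan curve. Its interior lies in $\Omega'$ by simple connectivity, so $F$ has winding number one along $\Gamma$. Each smooth piece of $\Gamma$ is transverse to $F$, since it lies in a side of some $P_l$ or in $\{\rho=c\}\setminus T$.

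Follow the angle $\vartheta$ from the tangent of $\Gamma$ to $F$ once around $\Gamma$. On a smooth piece, $\vartheta\notin\pi\mathbb Z$, so $\lfloor\vartheta/\pi\rfloor$ is constant. At a corner the tangent turns right, so $\vartheta$ jumps upward. Thus $\lfloor\vartheta/\pi\rfloor$ is nondecreasing. But $F$ and the tangent both turn by $2\pi$ in total, so the total change of $\vartheta$ is zero. Hence $\lfloor\vartheta/\pi\rfloor$ is constant, and $F$ points to the same side along all of $\Gamma$.

A curve made of straight pieces and right turns cannot turn by $+2\pi$. So some piece of $\Gamma$ lies in $\{\rho=c\}$, where $F$ points inward. Therefore $F$ points inward on every piece. Round each corner in a small neighborhood, turning the tangent monotonically. This preserves transversality and gives $\partial D$. ∎

*4) Crossing an Annulus:*

**Lemma 3.** *Let $D'\subset\operatorname{Int}D$ be discs, and let $\mathcal V$ be a class over a neighborhood of $A:=D\setminus\operatorname{Int}D'$. Suppose that a selection $F$ points strictly into $D$ on $\partial D$ and strictly into $D'$ on $\partial D'$. If some $\mathcal V$-trajectory leads from $\partial D$ to $\partial D'$, then there is a selection $H$, equal to $F$ near $\partial A$, all of whose orbits from $A$ enter $\operatorname{Int}D'$. Its input is a convex combination of the input of $F$ and of input values of the trajectory.*

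*Proof.* Pass to a subarc of the trajectory that lies in $\operatorname{Int}A$ except for its ends. Points of $A$ close to $\partial D$ are reached from $\partial D$ along $F$. Points close to $\partial D'$ flow along $F$ into $\operatorname{Int}D'$. Replace the two ends of the subarc by such $F$-segments.

The remaining part is compact in $\operatorname{Int}A$. Approximate it, as in Step 2, by orbit segments of selections equal to $F$ near $\partial A$. Lemma 1(c), with target inside $\operatorname{Int}D'$, gives a blend $H$ that equals $F$ near $\partial A$ and has an orbit crossing $A$.

If some forward $H$-orbit stayed in $A$, then (F2) would give a periodic orbit in $\operatorname{Int}A$. As $H$ has no zeros in $A$, this periodic orbit would surround $D'$. It would then meet the crossing orbit, contradicting uniqueness of solutions. ∎

*5) Construction of the Stabilizer:* Let $k_0$ be a feedback with sign pattern $\sigma$. We construct discs $D_j\subset\operatorname{Int}D_{j+1}$, $j\in\mathbb Z$, each with a selection pointing inward on its boundary.

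Since $\Omega$ is diffeomorphic to the plane, each of its compact subsets lies in a disc in $\Omega$. Lemma 2 and Definition 5(a) thus give $D_0,D_1,\dots$ with union $\Omega$.

For $j=-1,-2,\dots$, put $\mu_j=1/|j|$. Choose $0<r_j\le\mu_j$ so small that:

- $\overline B_{r_j}\subset\operatorname{Int}D_{j+1}$ and $|k_0|<\mu_j$ on $B_{r_j}$;
- every nonzero point of $B_{r_j}$ can be steered arbitrarily close to the origin by $\sigma$-trajectories with $|u|<\mu_j$.

The conditions $u\in U_\sigma(x)$ and $|u|<\mu_j$ define a class over $B_{r_j}\setminus\{0\}$. By Definition 5(b) with $\varepsilon=r_j$, Lemma 2 applies to this class and a sufficiently small closed ball $K$. It gives $D_j\subset B_{r_j}$ and an inward selection with input smaller than $\mu_j$ in magnitude.

Take a selection of $U_\sigma$ whose input is bounded by $|k_0(x)|+|x|$. Blend the inward selections into it in disjoint thin neighborhoods of the curves $\partial D_j$. The result points inward on every $\partial D_j$, and its input tends to zero at the origin.

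Apply Lemma 3 in each annulus $D_{j+1}\setminus\operatorname{Int}D_j$. For $j\le-2$, use a trajectory with $|u|<\mu_{j+1}$. The modifications fit together into a smooth $k$ on $\Omega\setminus\{0\}$ with $k(x)\in U_\sigma(x)$ and $k(x)\to0$ as $x\to0$. Set $k(0)=0$.

Each $D_j$ is forward invariant, and every solution in $D_{j+1}$ enters $D_j$. The discs cover $\Omega$ and shrink to the origin. Hence $k$ is a safe stabilizer. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 1

*1) Theorem 3:* Necessity follows from Theorem 1 and any closed-loop solution starting on $\partial\mathcal C$.

For sufficiency, take $k$ from Theorem 1 and put $F=f+gk$. This field points inward on $\partial\mathcal C$, and its only zero has index one. By (F3), the connected region $\mathcal C$ is a disc. For the same reason, a small sublevel set $D'$ of $V$ on which $k=\phi$ is a disc.

Extend $k$ slightly beyond $\mathcal C$. The description of $U_\sigma$ after (3) then defines a class over a neighborhood of $\mathcal C\setminus\operatorname{Int}D'$. Apply Lemma 3 with $D=\mathcal C$, and keep $k=\phi$ on $D'$. ∎

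*2) Corollary 1:* Given $\sigma$, let $F$ be as above. We verify the steering condition of Theorem 3. Truncate the arc $\gamma$ at its first point on $\partial\mathcal C$.

Controllability of the linearization means that $L_g\det(f,g)\ne0$ on $\gamma$. Hence $g$ is transverse to $\gamma$, and near $\gamma$ there are coordinates $(y,v)$ centered at the origin with $g=\partial_v$ and $\gamma=\{v=0,\ 0\le y\le1\}$. In these coordinates,
$$\dot y=c(y,v)\,v,\qquad c\ne0,$$
and $\dot v$ can serve as the input. On $\gamma\setminus\{0\}$, the sign $\sigma$ is constant and is the required sign of $\dot v$.

We claim that $\sigma c<0$. If the sign for small $y<0$ were also $\sigma$, then near the origin $F$ would be linearly homotopic, without zeros off the origin, to $(c(0)v,\sigma)$. That field has index zero. So the sign for $y<0$ is $-\sigma$, and $F$ is likewise homotopic to $(c(0)v,\sigma y)$. Index one now gives $\sigma c(0)<0$, which proves the claim.

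Follow $F$ from a point of $\partial\mathcal C$. If the orbit converges to the origin, we are done. Otherwise, by (F2), it approaches a periodic orbit in $\Omega$ that surrounds the origin. That periodic orbit meets $\gamma$, and does so transversally because $F$ is parallel to $g$ on $\gamma$. Hence our orbit also meets $\gamma$, at a point of $\Omega\setminus\{0\}$.

From this point apply $\dot v=\sigma\varepsilon$ for time $\varepsilon$, and then $\dot v=0$. In the second phase $\dot y=\sigma c\varepsilon^2<0$, so the state reaches $(0,\sigma\varepsilon^2)$. This motion meets $E$ only at its start, where it has the sign $\sigma$. Its speed is $O(\varepsilon)$, while $\alpha_h(h)$ has a positive lower bound along it. Thus (2) holds for small $\varepsilon$, and Theorem 3 applies. ∎

## Appendix C: Proof of Theorem 4

*1) Necessity:* Clearly (iii) implies (iv). Under (ii) or (iv), closed-loop solutions provide the steering in (i). Regular controllers have forward unique solutions, which depend continuously on the initial state. Start the controller at $t=0$ or $z=0$. By compactness, after a finite time all of $\mathcal C$ has entered a small invariant sublevel disc of $V$. So $\mathcal C$ is contractible, and hence a disc.

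From now on assume (i).

*2) Moves:* Patch $\phi$ with admissible constants to obtain a feedback $k_0$ on $\mathcal C$ that is smooth off the origin. Put $F_0=f+gk_0$. Let $O$ be a small open sublevel set of $V$ on which $k_0=\phi$.

A *move* applies $k_0+\lambda$ for a finite time, where $\lambda$ is smooth with compact support in $\Omega\setminus\{0\}$. Every move has $\dot h>0$ on $\partial\mathcal C$. A compact $K\subset\mathcal C$ is *collectable* if a finite sequence of moves carries all of $K$ into $O$. We use two properties.

- **(P1)** A collectable set has a collectable neighborhood in $\mathcal C$, by continuous dependence.
- **(P2)** Let $\Phi$ be the time-$\tau$ map of $\lambda g$. If $\Phi(K)$ is collectable, so is $K$. Indeed, applying $k_0+\lambda/\varepsilon$ for time $\varepsilon\tau$ approximates $\Phi$ uniformly as $\varepsilon\to0$, and (P1) applies.

We will show that $\mathcal C$ is collectable.

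*3) The Tree of Chords:* Choose $\delta_0>0$ such that $L_{F_0}h>0$ on $\{0\le h\le\delta_0\}$. By compactness and continuous dependence, there is $\delta\in(0,\delta_0/2)$ such that every point of $\{h\ge\delta_0\}$ can be steered into $O$, and then toward the origin, within $\{h\ge2\delta\}$.

Let $\mathcal C'\subset\Omega$ be a small smooth perturbation of the disc $\{h\ge\delta\}$. The field $F_0$ points inward on $\partial\mathcal C'$ and carries $\mathcal C$ into $\mathcal C'$ in finite time. Every point of $\operatorname{Int}\mathcal C'$ can be steered toward the origin within $\operatorname{Int}\mathcal C'$.

By (F2), every orbit of $g$ leaves $\mathcal C'$ in both time directions. Call the components of its intersection with $\mathcal C'$ *chords*. Choose the perturbation generically, so that $\partial\mathcal C'$ has finitely many tangencies with $g$. We require them to be quadratic, to lie on distinct chords, and to avoid the chord through the origin.

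Collapsing each chord to a point gives a continuous map $\pi$ from $\mathcal C'$ onto a finite graph $\mathcal T$. A *regular* chord, one without a tangency, separates the disc. Hence $\mathcal T$ is a tree. We root it at $\pi(0)$. Its vertices are of two kinds.

- A vertex of degree one is a chord consisting of a single boundary point.
- A vertex of degree three is a chord $L=L_1\cup L_2$ that touches $\partial\mathcal C'$ at the common end $q_L$ of $L_1$ and $L_2$. On one side, nearby chords run along all of $L$ and form the *trunk* edge. On the other side, they run along $L_1$ or $L_2$ and form two *arm* edges. At $q_L$, the field $F_0$ points to the trunk side.

Let $J$ be a regular chord not containing the origin, or a segment $L_i$. It cuts $\mathcal C'$ in two. We claim that $J$ has a relative interior point, called a *good point*, at which $F_0$ points strictly to the side of the origin.

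To prove this, use flow-box coordinates with $g=\partial_v$ and $J\subset\{y=0\}$, with $y>0$ on the side of the origin. Then $\dot y$ does not depend on the input. Without a good point, we would locally have $\dot y\le\ell y$ for $y\ge0$ and some constant $\ell$. By Gronwall's inequality, no trajectory in $\operatorname{Int}\mathcal C'$ could cross $J$ toward the origin. This contradicts the steering property.

*4) Pruning:* Let $\mathcal T_1$ be a short closed interval about the root. A suitable flow $\lambda g$ squeezes $\pi^{-1}(\mathcal T_1)$ into $O$, so this set is collectable by (P2).

Shrink $\mathcal T_0=\mathcal T$ continuously to $\mathcal T_1$ through closed subtrees $\mathcal T_s$, removing one edge at a time from its free end. We impose one rule: at a vertex whose edge toward the root is an arm, the other arm is removed before the trunk.

Put $K_s=\pi^{-1}(\mathcal T_s)$. For $s>0$ we have $K_s=\bigcap_{s'<s}K_{s'}$. By (P1), if $K_s$ is collectable and $s>0$, then so is some $K_{s'}$ with $s'<s$. Let $s_*<1$ be the infimum of the $s$ for which $K_s$ is collectable. It suffices to show that $K:=K_{s_*}$ is collectable, since this forces $s_*=0$.

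The *exposed set* $X:=K\cap\overline{\mathcal C'\setminus K}$ lies in finitely many chords. On each such chord $L$ choose a point $p$ as follows.

**Case 1.** $L$ is regular. All of $L$ is exposed. Let $p$ be a good point.

**Case 2.** $L$ is a vertex, and $\mathcal T_{s_*}$ contains an initial piece of its trunk. The exposed part consists of the segments $L_i$ whose arms have been removed. Let $p=q_L$.

**Case 3.** $L$ is a vertex whose trunk has been removed. By the rule, only the arm toward the root remains, say along $L_1$. All of $L$ is exposed. Let $p$ be a good point of $L_1$.

In each case, $p$ has a neighborhood $N_p$ in which $F_0$ is transverse to $L$ and points away from the removed side.

Take a thin flow box along $L$, with $g=\partial_v$ and $v(p)=0$. Choose $\lambda$ supported in this box, with $\lambda v\le0$ everywhere and $\lambda v<0$ on the exposed part except very close to $p$. In Case 2, let $\lambda$ vanish on the half of the box containing a retained arm, if there is one. Each chord of $K$ on which $\lambda$ is not identically zero crosses $\{v=0\}$, and its points move toward that crossing. So the flow of $\lambda g$ maps $K$ into itself.

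Use disjoint boxes for the finitely many chords, and flow for a long time. The resulting map $\Phi$ satisfies
$$\Phi(K)\subset K,\qquad\Phi(K)\cap X\subset\bigcup_pN_p.$$

Now apply $F_0$ to $\Phi(K)$ for a short time. The solutions enter $\operatorname{Int}\mathcal C'$. They can meet $X$ only in the sets $N_p$, where they move away from the removed side. Hence they remain in $K$.

Let $e$ be the free end of $\mathcal T_{s_*}$ that is about to move. The chord $\pi^{-1}(e)$ is either a point of $\partial\mathcal C'$ or entirely exposed. In both cases, the compact image of $\Phi(K)$ under the short flow misses it. That image therefore lies in $K_s$ for some $s>s_*$, and is collectable. By (P2), $K$ is collectable. It follows that $\mathcal C'$, and hence $\mathcal C$, is collectable.

*5) The Controllers:* Take moves that carry $\mathcal C$ into $O$. Let $O'\subset O$ be an open sublevel set of $V$ on which all their functions $\lambda$ vanish. Append a move with $\lambda=0$ that carries the image of $\mathcal C$ into $O'$.

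Repeat this schedule periodically, and smooth the switches by convex interpolation over short time intervals. By continuous dependence, each full period still carries $\mathcal C$ into $O'$. The resulting $k(t,x)$ is regular and equals $\phi$ on the invariant set $O'$. This proves (ii).

For (iii), choose a smooth $\chi:\mathcal C\to[0,1]$ equal to $1$ outside $O'$ and to $0$ near the origin. Set
$$u=k(z,x),\qquad\dot z=\chi(x)-(1-\chi(x))z.$$
While $x\notin O'$, the state $z$ is a clock, so $x$ enters $O'$ within two periods. Afterwards $u=\phi(x)$ and $x\to0$, so eventually $\dot z=-z$. Near $(0,0)$ the two equations are decoupled and asymptotically stable. ∎
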